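# Optimal control of nonconvex semilinear evolution inclusions with arbitrary closed targets under terminal slack

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a Mayer problem for the inclusion $\dot x\in Ax+BF(x,t)$ in reflexive and separable Banach spaces. Here $A$ generates any $C_0$-semigroup, $B$ is bounded and injective, and $F$ is bounded, closed-valued, Lipschitzian in $x$ and measurable in $t$. No convexity, compactness or relaxation stability is assumed. The necessary conditions of Mordukhovich and Wang require a sequentially normally compact target, which excludes single points in infinite dimensions. We replace this requirement by null controllability of $(A,B)$ in every positive time and a slack condition on the convexified velocity sets near the final time. The Euler–Lagrange and maximum conditions then hold for every closed target, on the half-open time interval, and transversality holds in the dual of the space of steady states. For $B=I$ it suffices that the optimal endpoint lie in $D(A)$ and that the convexified velocity set there have finite codimension and vary continuously. If also $F$ is Lipschitzian in $t$ and the optimal trajectory is absolutely continuous near the final time, the adjoint arc is continuous on the closed interval. Examples show that neither of the two new hypotheses can be omitted.

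**Keywords:** optimal control, semilinear evolution inclusions, endpoint constraints, null controllability, generalized differentiation, necessary optimality conditions.

## 1 Introduction

Fix reflexive and separable Banach spaces $X$ and $Y$, the generator $A$ of a $C_0$-semigroup on $X$, an injective bounded linear operator $B\colon Y\to X$, and a multifunction $F\colon X\times[a,b]\rightrightarrows Y$. We consider the *Mayer problem* $(P)$:

$$\text{minimize}\quad J[x]:=\varphi(x(b)) \tag{1.1}$$

over mild trajectories of

$$\dot x(t)\in Ax(t)+BF(x(t),t),\qquad x(a)=x_0, \tag{1.2}$$

that satisfy

$$x(b)\in\Omega\subset X. \tag{1.3}$$

Integral costs can be reduced to this form (Remark 5.4).

In finite dimensions, the Euler–Lagrange and maximum conditions are known for nonconvex inclusions and arbitrary closed targets; see Clarke [4], Ioffe [14] and Vinter [21]. Mordukhovich [17, 18] treated nonconvex inclusions in Banach spaces with $A=0$.

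For unbounded $A$ and $B=I$, the closest result is that of Mordukhovich and Wang [19, Theorem 5.1]. It assumes a compact semigroup, compact convex velocity sets that are a.e. continuous in time, and a *sequentially normally compact* (SNC) target. Their later paper [20] deals with finitely many functional constraints. Neither covers a prescribed final state in infinite dimensions.

For smooth control systems, the usual substitute for the SNC property is finite codimensionality of the difference between a linearized reachable set and the target; see Fattorini [7] and Li and Yong [15]. Liu, Lü and Zhang [16] related this to exact controllability up to finite codimension. It fails for a point target and a compact semigroup on an infinite-dimensional space. Frankowska, Marchini and Mazzola [13] treated state constraints under inward pointing conditions.

Point targets have been handled for particular systems. For $\dot x=Ax+u$ with $u$ in a ball and a target in $D(A)$, Fattorini [9, 10] obtained a maximum principle with an integrable adjoint arc and studied when this arc is bounded. For other targets he found optimal controls that violate the principle [8]. Barbu [1] considered time optimal parabolic problems in which the target can be held by a control interior to the constraint. Wang and Zhang [22] derived maximum principles for linear systems with target zero. The idea of using slack at the endpoint comes from these works.

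Our aim is to remove the SNC assumption from the theorem of [19], together with its convexity and compactness assumptions. Theorem 5.1 allows *any closed target*, provided that $(A,B)$ is null controllable in every positive time and a *terminal slack condition* holds. It applies to nonconvex Lipschitzian inclusions without relaxation and retains a transversality condition. The adjoint arc is defined on $[a,b)$, and transversality is taken along the steady states of $(A,B)$, which form $D(A)$ when $B=I$. The whole nonlinearity must act through $B$, which is no restriction when $B=I$. The same proof covers SNC targets without the two new hypotheses.

The main obstacle is that a small endpoint error in the norm of $X$ cannot in general be corrected by an admissible trajectory. We therefore keep (1.3) exact and penalize the violation of (1.2) near $b$ in the $L^\infty$-norm. A chattering construction that preserves the endpoint shows that this violation can be reduced at a linear rate. This yields the estimate that keeps the multipliers from vanishing. On the rest of the interval we combine Ekeland's principle [6] with Clarke's decoupling of the state variable [3].

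Section 2 constructs the approximating problems, and Section 3 recalls the tools of generalized differentiation. Section 4 derives fuzzy optimality conditions for the approximations. Section 5 passes to the limit, gives conditions for a bounded adjoint arc, and presents the examples.

## 2 Approximations with exact endpoints

An *arc* on $[t',t'']$ with *input* $v\in L^1([t',t''];Y)$ is a function

$$x(t)=e^{A(t-t')}x(t')+\int_{t'}^te^{A(t-s)}Bv(s)\,ds .$$

It is a *trajectory* if $v(t)\in F(x(t),t)$ a.e. Throughout, $\bar x$ is a feasible trajectory with input $\bar v$ that is a *local minimizer*: no feasible trajectory whose input lies in a certain $L^1$-neighborhood of $\bar v$ has smaller cost. Closed unit balls are denoted by $\mathbb B$, and $C$ denotes constants that may change from line to line. The *standing assumptions* are the following.

**(H1)** There are an open set $U\supset\bar x([a,b])$ and numbers $m,\ell>0$ such that, for $x,x'\in U$ and $t\in[a,b]$, the set $F(x,t)$ is nonempty and closed, and
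$$F(x,t)\subset m\mathbb B,\qquad F(x,t)\subset F(x',t)+\ell\|x-x'\|\mathbb B .$$
For each $x\in U$ the multifunction $F(x,\cdot)$ is measurable.

**(H2)** The set $\Omega$ is closed, and $\varphi$ is Lipschitz continuous around $\bar x(b)$.

Define the space of *steady states*

$$Z:=\{h\in D(A)\mid Ah\in BY\},\qquad \|h\|_Z:=\|h\|+\|\Gamma h\|,$$

where $\Gamma h\in Y$ is determined by $Ah+B\Gamma h=0$. It is isomorphic to a closed subspace of $X\times Y$, hence reflexive and separable. Each $h\in Z$ is a constant arc with input $\Gamma h$. Let $Y_0$ be the closure of $\{\psi\in Y\mid B\psi\in Z\}$.

The next two hypotheses replace the SNC property. They are imposed only where stated.

**(H3)** (*null controllability*) For every $T>0$ there is $c_T$ such that each $x\in X$ is the initial point of an arc on $[0,T]$ that ends at $0$ and has an input bounded by $c_T\|x\|$.

**(H4)** (*terminal slack*) There are $\tau_0\in(a,b)$, $\delta>0$, a compact set $K\subset Y_0$, and an arc $z$ on $[\tau_0,b]$ with input $\hat v$, such that $z(b)=\bar x(b)$ and

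$$\hat v(t)+\delta\mathbb B\subset\overline{\rm co}\,F(\bar x(t),t)+K\quad\text{a.e. }t\in[\tau_0,b]. \tag{2.1}$$

The arc $z$ need not be a trajectory, and it may start anywhere. Its input is bounded by (2.1). If $\bar x(b)\in Z$, a natural choice is $z\equiv\bar x(b)$.

For $B=I$ we have $Z=D(A)$ and $Y_0=X$, and (H3) always holds, with the input $-e^{At}x/T$. Another case is the Dirichlet Laplacian on a smooth bounded domain, with $B$ the extension by zero from $Y=L^2(D_0)$ for an open subregion $D_0$. Then (H3) holds by [11], and $Y_0=Y$ because $C_c^\infty(D_0)\subset Z$.

Under (H4) we fix $\psi_1,\dots,\psi_n\in Y$ with

$$B\psi_i\in Z,\qquad K\subset\{\psi_1,\dots,\psi_n\}+\tfrac\delta8\mathbb B. \tag{2.2}$$

The first lemma combines the fast switching of relaxation theory (cf. Frankowska [12]) with corrections that restore the endpoint exactly.

**Lemma 2.1 (chattering with exact endpoints).** *Assume (H3). For $j=0,1,\dots$ let $f_j\colon[\tau,b]\to m\mathbb B\subset Y$ and $\alpha_j\colon[\tau,b]\to[0,1]$ be measurable, with $\sum_j\alpha_j=1$, and put $\bar f:=\sum_j\alpha_jf_j$. For every $\eta>0$ there are a measurable index function $j(\cdot)$ and an arc $\pi$ on $[\tau,b]$, with input $f_{j(t)}(t)-\bar f(t)+\rho(t)$, such that*

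$$\pi(\tau)=\pi(b)=0,\qquad \|\pi\|_\infty\le\eta,\qquad\|\rho\|_\infty\le\eta,\qquad \operatorname{mes}\{j\ne0\}\le\int_\tau^b(1-\alpha_0)\,dt+\eta .$$

**Proof.** Put $\beta_j:=\alpha_0+\dots+\alpha_j$. Let $j_N(t)$ be the least $j$ for which the fractional part of $Nt$ is smaller than $\beta_j(t)$. As $N\to\infty$, the indicator of $\{j_N\le j\}$ converges weakly* in $L^\infty$ to $\beta_j$. This is clear when $\beta_j$ is a simple function, and it follows in general by uniform approximation from above and below.

By the density of simple functions,

$$\int_\tau^b(1_{\{j_N=j\}}-\alpha_j)\,g\,ds\to0$$

in norm, uniformly for $g$ in compact subsets of $L^1([\tau,b];X)$. For fixed $t'$ and $j$, the functions $s\mapsto1_{[t',t]}(s)e^{A(t-s)}Bf_j(s)$, $t\in[t',b]$, form such a subset. Moreover, $\operatorname{mes}\{j_N>j\}\to\int(1-\beta_j)\,dt$, and this integral tends to zero as $j\to\infty$. Hence

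$$\sup_{t\in[t',b]}\Big\|\int_{t'}^te^{A(t-s)}B\big(f_{j_N(s)}(s)-\bar f(s)\big)\,ds\Big\|\to0. \tag{2.3}$$

Let $t_i:=b-2^{-i}(b-\tau)$ and $I_i:=[t_i,t_{i+1})$ for $i\ge0$. Define an arc $\pi_i$ as follows. It vanishes up to $t_i$ and has input $f_{j_{N_i}}-\bar f$ on $I_i$. On $I_{i+1}$ it is steered to zero by an input $\rho_i$ given by (H3), and afterwards it remains zero.

By (2.3) we can choose $N_i$ so large that $\|\pi_i\|_\infty\le2^{-i-1}\eta$, $\|\rho_i\|_\infty\le\eta$, and

$$\operatorname{mes}(I_i\cap\{j_{N_i}\neq0\})\le\int_{I_i}(1-\alpha_0)\,dt+2^{-i-1}\eta .$$

Set $j:=j_{N_i}$ on $I_i$, $\pi:=\sum\pi_i$ and $\rho:=\sum\rho_i$. The inputs $\rho_i$ have disjoint supports, and all the assertions follow. △

The *defect* of an arc $\xi\colon[\tau,b]\to U$ with input $w$ is

$$\sigma(\xi):=\operatorname*{ess\,sup}_{t\in[\tau,b]}\operatorname{dist}\big(w(t),F(\xi(t),t)\big).$$

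**Theorem 2.2 (reduction of the defect).** *Assume (H3) and (H4). After increasing $\tau_0$ if necessary, there are $r_0,C>0$ with the following property. Let $\tau\in[\tau_0,b)$, and let $\xi$ be an arc on $[\tau,b]$ with input $w$ such that*

$$h:=\xi(b)-\bar x(b)\in Z,\qquad \|h\|_Z+\|\xi-\bar x\|_\infty+\sigma(\xi)\le r_0 .$$

*Then for all small $s>0$ there are an arc $\xi_s$ with input $w_s$ and a vector $\chi_s\in(b-\tau)\operatorname{co}\{B\psi_1,\dots,B\psi_n\}$ such that*

$$\xi_s(b)=\xi(b),\qquad \xi_s(\tau)=\xi(\tau)+s\big(z(\tau)+h-\xi(\tau)+\chi_s\big),\qquad\|w_s-w\|_{L^1}\le Cs, \tag{2.4}$$

$$\sigma(\xi_s)\le|\sigma(\xi)-s\delta|+\tfrac12s\delta+Cs^2. \tag{2.5}$$

**Proof.** Write $\sigma:=\sigma(\xi)$. Let $f_1,f_2,\dots$ be measurable selections of $F(\xi(t),t)$ whose values are dense in this set [2, Chapter III]. Choose a further measurable selection $f$ such that

$$w=f+(\sigma+s^2)u,\qquad\|u\|_\infty\le1 .$$

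Take $r_0<\delta/(8\ell)$. By (2.1), (2.2) and (H1), for a.e. $t$ there are $\kappa(t)\in\{\psi_1,\dots,\psi_n\}$ and a finite convex combination $g(t)=\sum_{j\ge1}\alpha_j(t)f_j(t)$ with rational coefficients such that

$$\|\hat v(t)+\delta u(t)-\kappa(t)-g(t)\|\le\delta/4 .$$

There are only countably many candidates. Taking the first admissible one makes $\kappa$ and all $\alpha_j$ measurable.

The function $\chi(t):=\int_t^bB\kappa(t')\,dt'$ takes values in a finite-dimensional subspace of $Z$. It is an arc with input $\Gamma\chi-\kappa$, and $\|\chi(t)\|_Z\le C(b-\tau)$. Therefore

$$\zeta:=z+h-\xi+\chi$$

is an arc with $\zeta(b)=0$ and input $g-f-\delta u+\rho_1$, where

$$\rho_1:=(\hat v+\delta u-\kappa-g)+(f-w)+\Gamma h+\Gamma\chi .$$

Since $z(b)=\bar x(b)$, we have $\|\rho_1\|_\infty+\ell\|\zeta\|_\infty\le\delta/2$ once $b-\tau_0$, $r_0$ and $s$ are small.

Apply Lemma 2.1 with $\eta=s^2$ to the functions $f,f_1,f_2,\dots$ and the weights $1-s,s\alpha_1,s\alpha_2,\dots$. It provides a selection $\hat f(t)\in F(\xi(t),t)$ that differs from $f$ on a set of measure at most $Cs$. It also provides an arc $\pi$ with input $\hat f-f-s(g-f)+\rho_2$, where $\|\pi\|_\infty,\|\rho_2\|_\infty\le s^2$ and $\pi(\tau)=\pi(b)=0$.

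The arc $\xi_s:=\xi+s\zeta+\pi$ has input

$$w_s=\hat f+(\sigma+s^2-s\delta)u+s\rho_1+\rho_2 .$$

This gives (2.4) with $\chi_s:=\chi(\tau)$. Finally, $\operatorname{dist}(\hat f(t),F(\xi_s(t),t))\le\ell(s\|\zeta\|_\infty+s^2)$, which gives (2.5). △

We now construct the approximating problems in two settings at once:

- the *first setting*, where $\tau=b$ and $E:=X$;
- the *second setting*, where (H3) and (H4) hold, $\tau\in[\tau_0,b)$ and $E:=Z$.

Since $X^*$ is separable, we may renorm $X$ so that $\theta(x):=\frac12\|x\|^2$ is continuously Fréchet differentiable. Then $\|\theta'(x)\|=\|x\|$. Fix $r>0$ such that $\bar x(t)+r\mathbb B\subset U$ for all $t$, and put

$$G(t):=\{(y,v)\mid \|y-\bar x(t)\|\le r,\ v\in F(y,t)\}.$$

Consider triples $\mathbf u=(y,v,\xi)$, where $(y,v)$ is a measurable selection of $G$ on $[a,\tau]$ and $\xi$ is an arc on $[\tau,b]$, with input $w$, such that $\xi(b)\in\Omega\cap(\bar x(b)+E)$. Let $x$ be the arc on $[a,\tau]$ that starts at $x_0$ and has input $v$. In the first setting $\xi$ is just a point of $\Omega$, and $\sigma(\xi):=0$. Introduce the metric

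$$\begin{aligned}d(\mathbf u,\mathbf u'):={}&\int_a^\tau\big(\|y-y'\|+\|v-v'\|\big)dt+\int_\tau^b\|w-w'\|\,dt\\&+\|\xi(\tau)-\xi'(\tau)\|+\|\xi(b)-\xi'(b)\|_E .\end{aligned}$$

Let $\mathcal M$ be the closed ball of radius $r_1$ around $\bar{\mathbf u}:=(\bar x,\bar v,\bar x|_{[\tau,b]})$. We take $r_1$ so small that $x$ and $\xi$ stay within $r$ of $\bar x$ and that local optimality and (H2) apply on $\mathcal M$. The space $\mathcal M$ is complete. For $\varepsilon>0$, the approximating problem is to minimize over $\mathcal M$ the functional

$$\Psi(\mathbf u):=\tfrac12\big[\varphi(\xi(b))-\varphi(\bar x(b))+\varepsilon^2\big]_+^2+\tfrac12\sigma(\xi)^2+\theta\big(x(\tau)-\xi(\tau)\big)+\int_a^\tau\theta(x-y)\,dt .$$

**Theorem 2.3 (approximate optimal solutions).** *For every $\varepsilon\in(0,r_1)$ there is $\mathbf u\in\mathcal M$ such that $d(\mathbf u,\bar{\mathbf u})\le\varepsilon$, $\gamma:=\sqrt{2\Psi(\mathbf u)}\in(0,\varepsilon^2]$, and*

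$$\gamma^{-1}\big(\Psi(\mathbf u')-\Psi(\mathbf u)\big)+\varepsilon\,d(\mathbf u',\mathbf u)\ge0\quad\text{for all }\mathbf u'\in\mathcal M. \tag{2.6}$$

**Proof.** The defect is lower semicontinuous on $\mathcal M$, as one sees along subsequences whose inputs converge a.e. The other terms of $\Psi$ are continuous.

If $\Psi$ vanished at some point, then $x$ followed by $\xi$ would be a feasible trajectory with cost at most $\varphi(\bar x(b))-\varepsilon^2$. Hence $\Psi>0$ on $\mathcal M$.

Apply Ekeland's principle to $\sqrt{2\Psi}$, whose value at $\bar{\mathbf u}$ is $\varepsilon^2$. Then (2.6) follows from the inequality $\sqrt{2\Psi(\mathbf u')}-\gamma\le\gamma^{-1}(\Psi(\mathbf u')-\Psi(\mathbf u))$. △

## 3 Tools of generalized differentiation

We follow [17]. All spaces in this section are reflexive and separable. The *Fréchet subdifferential* $\widehat\partial\phi(x)$ consists of those $x^*$ for which

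$$\phi(x')\ge\phi(x)+\langle x^*,x'-x\rangle+o(\|x'-x\|).$$

The *Fréchet normal cone* $\widehat N(x;S)$ is the Fréchet subdifferential of the indicator function of $S$.

The *limiting normal cone* $N(\bar x;S)$ consists of the weak limits of sequences $x_k^*\in\widehat N(x_k;S)$ with $x_k\in S$ and $x_k\to\bar x$. The set $S$ is *SNC* at $\bar x$ if each such sequence that converges weakly to zero also converges in norm. For locally Lipschitzian $\phi$, the *limiting subdifferential* $\partial\phi(\bar x)$ is obtained from $\widehat\partial\phi$ by the same limiting operation, and it is nonempty.

We use the following consequence of the fuzzy sum rule [17, Theorem 2.33]. Let $S$ be closed, $\phi$ locally Lipschitzian and $g$ of class $C^1$. If $\bar x$ locally minimizes $\phi+g+c\|\cdot-\bar x\|$ over $S$, then for every $\eta>0$ there are $x',x''\in\bar x+\eta\mathbb B$, with $x''\in S$, such that

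$$-g'(\bar x)\in\widehat\partial\phi(x')+\widehat N(x'';S)+(c+\eta)\mathbb B. \tag{3.1}$$

We call $(p,q)$ an *adjoint pair* on an interval if $q$ is a locally integrable $X^*$-valued function and

$$p(t)=e^{A^*(t'-t)}p(t')-\int_t^{t'}e^{A^*(s-t)}q(s)\,ds$$

for all $t\le t'$ in that interval. By reflexivity the adjoint semigroup is strongly continuous, so $p$ is continuous. For an arc $x$ with input $v$, Fubini's theorem gives

$$\langle p(t'),x(t')\rangle-\langle p(t),x(t)\rangle=\int_t^{t'}\big(\langle q,x\rangle+\langle B^*p,v\rangle\big)ds. \tag{3.2}$$

Applying (3.2) to steady states, we obtain

$$\|(p(t')-p(t))|_Z\|_{Z^*}\le\int_t^{t'}\big(\|q\|+\|B^*p\|\big)ds. \tag{3.3}$$

Under (H3), applying it to arcs steered to zero gives the *observability inequality*

$$\|p(t)\|\le C_T\int_t^{t+T}\big(\|q\|+\|B^*p\|\big)ds. \tag{3.4}$$

**Lemma 3.1 (duality at the final time).** *Let $(p,q)$ be an adjoint pair on $[a,b)$ with $q$ and $B^*p$ integrable. Let $\zeta$ be an arc on $[\tau,b]$ with bounded input and $\zeta(b)=0$. Then $\langle p(t),\zeta(t)\rangle\to0$ as $t\uparrow b$.*

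**Proof.** Apply (3.2) on $[t,b-\eta]$ to the shifted arc $\zeta(\cdot+\eta)$, which vanishes at $b-\eta$. This gives

$$|\langle p(t),\zeta(t+\eta)\rangle|\le C\int_t^b\big(\|q\|+\|B^*p\|\big)ds .$$

Let $\eta\downarrow0$ and then $t\uparrow b$. △

## 4 Optimality conditions for the approximations

Define the *Hamiltonian* and the restrictions of the endpoint data to $E$ by

$$H(x,y^*,t):=\sup_{v\in F(x,t)}\langle y^*,v\rangle,\qquad\varphi_E(h):=\varphi(\bar x(b)+h),\qquad\Omega_E:=\{h\in E\mid\bar x(b)+h\in\Omega\}.$$

In the second setting put $\bar\zeta:=z-\bar x$ and $\omega(x^*):=\sum_i|\langle x^*,B\psi_i\rangle|$. It follows from (2.1) and (2.2) that, for a.e. $t\in[\tau_0,b]$ and all $x^*\in X^*$,

$$\langle B^*x^*,\hat v(t)\rangle+\tfrac\delta2\|B^*x^*\|\le H(\bar x(t),B^*x^*,t)+\omega(x^*). \tag{4.1}$$

**Theorem 4.1 (fuzzy Euler–Lagrange conditions).** *In either setting, for every $\varepsilon>0$ there are numbers $\lambda,\mu\ge0$, an adjoint pair $(p,q)$ on $[a,\tau]$, and a function $v$ with $\|v-\bar v\|_{L^1(a,\tau)}\le\varepsilon$ that satisfy:*

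— *the fuzzy Euler–Lagrange inclusion: for a.e. $t$ there is $(y',v')\in\operatorname{gph}F(\cdot,t)$ within $\varepsilon$ of $(\bar x(t),v(t))$ such that*

$$(q(t),B^*p(t))\in\widehat N\big((y',v');\operatorname{gph}F(\cdot,t)\big)+\varepsilon\mathbb B,\qquad\|q(t)\|\le2\ell\|B^*p(t)\|+\varepsilon; \tag{4.2}$$

— *the fuzzy maximum condition:*

$$\int_a^\tau R(t)\,dt\le\varepsilon,\qquad R(t):=H(\bar x(t),B^*p(t),t)-\langle B^*p(t),\bar v(t)\rangle\ge0; \tag{4.3}$$

— *the fuzzy transversality inclusion: for some $h',h''\in\varepsilon\mathbb B\subset E$,*

$$-p(\tau)|_E\in\widehat\partial(\lambda\varphi_E)(h')+\widehat N(h'';\Omega_E)+\big((1+\ell)\mu+\varepsilon\big)\mathbb B; \tag{4.4}$$

— *the nontriviality condition: in the first setting, $\mu=0$ and $\lambda+\|p(b)\|=1$; in the second, $\lambda+\mu=1$ and*

$$\tfrac\delta2\mu\le\langle p(\tau),\bar\zeta(\tau)\rangle+(b-\tau)\,\omega(p(\tau))+\varepsilon. \tag{4.5}$$

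**Proof.** In this proof constants may depend on $\tau$, but not on $\varepsilon$. Since $\varepsilon$ is arbitrary, it suffices to obtain the assertions with $C\varepsilon$ in place of $\varepsilon$, for small $\varepsilon$.

Take $\mathbf u=(y,v,\xi)$ and $\gamma$ from Theorem 2.3, and set

$$\lambda:=\frac{[\varphi(\xi(b))-\varphi(\bar x(b))+\varepsilon^2]_+}{\gamma},\quad\mu:=\frac{\sigma(\xi)}\gamma,\quad p(\tau):=-\frac{\theta'(x(\tau)-\xi(\tau))}\gamma,\quad q:=\frac{\theta'(x-y)}\gamma .$$

Let $(p,q)$ be the adjoint pair with these data. Then

$$\lambda^2+\mu^2+\|p(\tau)\|^2+\|q\|_{L^2}^2=1. \tag{4.6}$$

In particular $\|p\|_\infty\le C$. Also, $x$ and $\xi$ are uniformly within $C\varepsilon$ of $\bar x$.

*Step 1: variations on $[a,\tau]$.* We claim that for a.e. $t$ the pair $(y(t),v(t))$ minimizes over $G(t)$ the function

$$\Lambda_t(y',v'):=\gamma^{-1}\theta(x(t)-y')-\langle B^*p(t),v'\rangle+\varepsilon\big(\|y'-y(t)\|+\|v'-v(t)\|\big).$$

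Suppose not. Aumann's selection theorem [2, Chapter III] then gives a measurable selection $(y',v')$ of $G$ that lowers $\Lambda_t$ by at least some $\alpha>0$ on a set of positive measure. Replace $(y,v)$ by $(y',v')$ on a subset $S$ of that set with small measure $s$. The arc $x$ changes by an arc $\Delta$ with $\|\Delta\|_\infty\le Cs$.

By the differentiability of $\theta$ and dominated convergence, the contribution of $\Delta$ to the change in $\gamma^{-1}\Psi$ is

$$\int_a^\tau\langle q,\Delta\rangle\,dt-\langle p(\tau),\Delta(\tau)\rangle+o(s)=-\int_S\langle B^*p,v'-v\rangle\,dt+o(s),$$

where we used (3.2). The left side of (2.6) therefore equals

$$\int_S\big(\Lambda_t(y',v')-\Lambda_t(y,v)\big)dt+o(s)\le-\alpha s+o(s).$$

This contradiction proves the claim.

Now compare $(y(t),v(t))$ with $(x(t),v')$, where $v'\in F(x(t),t)$ and $\|v'-v(t)\|\le\ell\|x(t)-y(t)\|$. We obtain

$$\|q(t)\|=\gamma^{-1}\|x(t)-y(t)\|\le2\ell\|B^*p(t)\|+2(1+\ell)\varepsilon. \tag{4.7}$$

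Since $\gamma\le\varepsilon^2$, this gives $\|y-\bar x\|_\infty\le C\varepsilon$. Thus the constraint $\|y'-\bar x(t)\|\le r$ is inactive, and (3.1) applied to $\Lambda_t$ yields (4.2).

Varying only $v'$ gives $H(y(t),B^*p(t),t)\le\langle B^*p(t),v(t)\rangle+2m\varepsilon$. Together with (H1), $\|p\|_\infty\le C$ and $\|v-\bar v\|_{L^1}\le\varepsilon$, this proves (4.3).

*Step 2: variations of the endpoint.* Put $h_0:=\xi(b)-\bar x(b)$. For $h\in\Omega_E$ near $h_0$, replace $\xi$ by $\xi+(h-h_0)$. In the second setting the input changes by $\Gamma(h-h_0)$, so the defect grows by at most $(1+\ell)\|h-h_0\|_E$. In both settings, (2.6) shows that $h_0$ locally minimizes

$$\lambda\varphi_E(h)+\langle p(\tau),h\rangle+\big((1+\ell)\mu+C\varepsilon\big)\|h-h_0\|_E$$

over $\Omega_E$. Now (3.1) gives (4.4).

*Step 3: variations on $[\tau,b]$ in the second setting.* Replace $\xi$ by the arc $\xi_s$ of Theorem 2.2. Whether or not $\sigma(\xi)$ vanishes, (2.5) implies

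$$\tfrac12\big(\sigma(\xi_s)^2-\sigma(\xi)^2\big)\le-\tfrac12s\delta\,\sigma(\xi)+O(s^2).$$

By (2.4), the endpoint is unchanged and the triple moves by at most $Cs$. Dividing (2.6) by $s$, we get

$$0\le-\tfrac\delta2\mu+\langle p(\tau),z(\tau)+h_0-\xi(\tau)+\chi_s\rangle+C\varepsilon+o(1)\qquad(s\downarrow0).$$

Here $|\langle p(\tau),\chi_s\rangle|\le(b-\tau)\omega(p(\tau))$ and $\|h_0\|+\|\xi(\tau)-\bar x(\tau)\|\le C\varepsilon$. This proves (4.5).

Next take a unit vector $x'\in X$ and an arc $\zeta$ given by (H3) with $\zeta(\tau)=x'$ and $\zeta(b)=0$. Replacing $\xi$ by $\xi+s\zeta$ increases the defect by at most $Cs$. So (2.6) gives $0\le\langle p(\tau),x'\rangle+C(\mu+\varepsilon)$, and hence

$$\|p(\tau)\|\le C(\mu+\varepsilon). \tag{4.8}$$

*Step 4: normalization.* By (4.7) and Gronwall's lemma, $\|q\|_{L^2}\le C(\|p(\tau)\|+\varepsilon)$. Therefore (4.6) bounds $\lambda+\|p(b)\|$ away from zero in the first setting. In the second setting, (4.6) and (4.8) bound $\lambda+\mu$ away from zero. Both bounds are uniform for small $\varepsilon$. Dividing $(\lambda,\mu,p,q)$ by the corresponding sum completes the proof. △

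The following estimate is uniform as $\tau\uparrow b$. It plays the role that the SNC property has in [19].

**Corollary 4.2 (uniform terminal estimate).** *In the second setting there are $\tau_1\in[\tau_0,b)$ and $C$, independent of $\tau$ and $\varepsilon$, such that the multipliers of Theorem 4.1 satisfy*

$$\frac\delta4\Big(\mu+\int_t^\tau\|B^*p\|\,ds\Big)\le\langle p(t),\bar\zeta(t)\rangle+(b-t)\,\omega(p(t))+C\varepsilon\quad\text{for }\tau_1\le t\le\tau. \tag{4.9}$$

**Proof.** Put $I:=\int_t^\tau\|B^*p\|\,ds$ and $M(t):=\max_{[t,b]}\|\bar\zeta\|$. Since $B\psi_i\in Z$, (3.3) and (4.2) give

$$\omega(p(s))\le\omega(p(t))+C(I+\varepsilon)\qquad\text{for }s\in[t,\tau].$$

The arc $\bar\zeta$ has input $\hat v-\bar v$. By (3.2) and (4.1)–(4.3),

$$\langle p(\tau),\bar\zeta(\tau)\rangle\le\langle p(t),\bar\zeta(t)\rangle+\big(2\ell M(t)-\tfrac\delta2\big)I+\int_t^\tau\omega(p(s))\,ds+C\varepsilon .$$

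Combining these two estimates with (4.5), we obtain

$$\tfrac\delta2(\mu+I)\le\langle p(t),\bar\zeta(t)\rangle+(b-t)\,\omega(p(t))+C\big(M(t)+b-t\big)I+C\varepsilon .$$

Since $\bar\zeta(b)=0$, we can choose $\tau_1$ with $C(M(\tau_1)+b-\tau_1)\le\delta/4$. △

## 5 Optimality conditions for semilinear evolution inclusions

We now return to $(P)$.

**Theorem 5.1 (Euler–Lagrange conditions for closed targets).** *Let $\bar x$ be a local minimizer for $(P)$ under (H1) and (H2). Suppose that one of the following holds:*

(i) *$\Omega$ is SNC at $\bar x(b)$; in this case put $E:=X$;*

(ii) *(H3) and (H4) are satisfied; in this case put $E:=Z$.*

*Then there are $\lambda\ge0$ and an adjoint pair $(p,q)$ on $[a,b)$, with $(\lambda,p)\neq0$ and with $q$ and $B^*p$ integrable on $[a,b]$, satisfying:*

— *the Euler–Lagrange inclusion*

$$q(t)\in\overline{\rm co}\,\big\{u\in X^*\ \big|\ (u,B^*p(t))\in N\big((\bar x(t),\bar v(t));\operatorname{gph}F(\cdot,t)\big)\big\}\quad\text{a.e.}; \tag{5.1}$$

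— *the Weierstrass–Pontryagin maximum condition*

$$\langle B^*p(t),\bar v(t)\rangle=H(\bar x(t),B^*p(t),t)\quad\text{a.e.}; \tag{5.2}$$

— *the transversality condition: the limit $p(b):=\lim_{t\uparrow b}p(t)|_E$ exists in the norm of $E^*$, and*

$$-p(b)\in\lambda\partial\varphi_E(0)+N(0;\Omega_E). \tag{5.3}$$

**Proof.** Apply Theorem 4.1 with $\varepsilon_k=2^{-k}$. In case (i) use the first setting and write $\tau^k:=b$. In case (ii) use the second setting with times $\tau^k\uparrow b$, $\tau^k>\tau_1$. Denote the resulting objects by $\lambda_k,\mu_k,p_k,q_k,v_k,R_k$.

*Step 1: bounds.* In case (i), the normalization, (4.2) and Gronwall's lemma bound $p_k$ and $q_k$ uniformly on $[a,b]$.

In case (ii), put $\nu_k:=\lambda_k+\|p_k(\tau_1)\|$. By (4.9),

$$1=\lambda_k+\mu_k\le C(\nu_k+\varepsilon_k),$$

so $\nu_k$ is bounded away from zero for large $k$. Divide the multipliers by $\nu_k$. Relations (4.2)–(4.4) and (4.9) persist with $C\varepsilon_k$ in place of $\varepsilon_k$, and now

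$$\lambda_k+\|p_k(\tau_1)\|=1,\qquad\mu_k+\int_{\tau_1}^{\tau^k}\big(\|B^*p_k\|+\|q_k\|\big)dt\le C. \tag{5.4}$$

By (3.4), the sequence $p_k(T)$ is bounded for each $T\in[\tau_1,b)$. By (4.2) and Gronwall's lemma, $p_k$ and $q_k$ are then uniformly bounded on $[a,T]$.

In both cases a diagonal subsequence satisfies $\lambda_k\to\lambda$, $q_k\rightharpoonup q$ in $L^2([a,T];X^*)$ for each $T<b$, and $p_k(t)\rightharpoonup p(t)$ for each $t<b$. The limit $(p,q)$ is an adjoint pair. In case (i) all of this also holds with $T=t=b$. In case (ii), (5.4) and weak lower semicontinuity show that $q$ and $B^*p$ are integrable, and then (3.3) shows that $p(b)$ exists in $Z^*$.

*Step 2: the pointwise conditions.* The errors $\varepsilon_k$ are summable, so $v_k\to\bar v$ and $R_k\to0$ a.e. For such $t$ and every $v\in F(\bar x(t),t)$,

$$\langle B^*p(t),v-\bar v(t)\rangle=\lim_k\langle B^*p_k(t),v-\bar v(t)\rangle\le\lim_kR_k(t)=0 .$$

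This is (5.2).

By Mazur's theorem, for a.e. $t$ we have $q(t)\in\overline{\rm co}\{q_k(t)\mid k\ge j\}$ for every $j$. Hence

$$\langle q(t),x\rangle\le\limsup_k\langle q_k(t),x\rangle\qquad\text{for all }x\in X .$$

The right side equals $\langle u,x\rangle$ for some weak subsequential limit $u$ of the bounded sequence $q_k(t)$. By separation, $q(t)$ lies in the closed convex hull of these limits. By (4.2), each such $u$ satisfies $(u,B^*p(t))\in N((\bar x(t),\bar v(t));\operatorname{gph}F(\cdot,t))$. This proves (5.1).

*Step 3: transversality.* We show that

$$\mu_k\to0,\qquad p_k(\tau^k)|_E\rightharpoonup p(b)\ \text{ in }E^*. \tag{5.5}$$

This is clear in case (i). In case (ii), (4.9) gives for fixed $t\in[\tau_1,b)$

$$\limsup_k\Big(\mu_k+\int_t^{\tau^k}\|B^*p_k\|\,ds\Big)\le\frac4\delta\Big(\langle p(t),\bar\zeta(t)\rangle+(b-t)\,\omega(p(t))\Big)=:\beta(t). \tag{5.6}$$

Lemma 3.1 and the convergence of $p(t)|_Z$ show that $\beta(t)\to0$ as $t\uparrow b$. Thus $\mu_k\to0$. Moreover, (3.3) and (4.2) give, for $h\in Z$,

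$$\limsup_k|\langle p_k(\tau^k)-p(t),h\rangle|\le(1+2\ell)\beta(t)\|h\|_Z .$$

Letting $t\uparrow b$ proves (5.5).

Write (4.4) as $-p_k(\tau^k)|_E=a_k^*+n_k^*+o(1)$, where $a_k^*\in\widehat\partial(\lambda_k\varphi_E)(h_k')$ and $n_k^*\in\widehat N(h_k'';\Omega_E)$. Since $\|a_k^*\|\le C\lambda_k$, a subsequence of $a_k^*$ converges weakly to an element of $\lambda\partial\varphi_E(0)$. Then $n_k^*$ converges weakly to an element of $N(0;\Omega_E)$, and (5.3) follows.

*Step 4: nontriviality.* Suppose that $\lambda=0$ and $p\equiv0$.

In case (i) we would have $n_k^*\rightharpoonup0$ and $\|n_k^*\|\to1$, contrary to the SNC property.

In case (ii), (5.6) with $t=\tau_1$ gives $\int_{\tau_1}^{\tau^k}\|B^*p_k\|\,ds\to0$. Then (3.4) and (4.2) imply $\|p_k(\tau_1)\|\to0$, contrary to (5.4). △

In case (i), condition (5.3) is the usual inclusion $-p(b)\in\lambda\partial\varphi(\bar x(b))+N(\bar x(b);\Omega)$. With $B=I$ this case covers all problems admitted in [19, Theorem 5.1]. Moreover, (5.1) uses only the optimal velocity and the ordinary limiting normal cone.

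There is one difference in form. In [19] the adjoint inclusion is first derived with a convex hull, which is then removed by the Lyapunov–Aumann theorem. In infinite dimensions that theorem in general identifies only the closures of the set-valued integrals. We therefore keep the closed convex hull and do not assert the form without it.

For $B=I$, the next result moves finite codimensionality from the target to the velocity set.

**Corollary 5.2 (velocity sets of finite codimension).** *Let $Y=X$ and $B=I$, and let $\bar x$ be a local minimizer under (H1) and (H2) with $\bar x(b)\in D(A)$. Suppose that $F(\bar x(t),t)\to F(\bar x(b),b)$ in the Hausdorff distance as $t\uparrow b$. Suppose also that $\overline{\rm co}\,F(\bar x(b),b)+K$ has nonempty interior for some compact set $K\subset X$. Then the conclusions of Theorem 5.1 hold with $E=D(A)$ in the graph norm and with $p\in L^1([a,b];X^*)$.*

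**Proof.** Hypothesis (H3) holds because $B=I$. After convexifying and translating $K$, we may assume that

$$-A\bar x(b)+2\delta\mathbb B\subset\overline{\rm co}\,F(\bar x(b),b)+K$$

for some $\delta>0$. Comparing support functions gives (2.1) near $b$ with $z\equiv\bar x(b)$ and $\hat v\equiv-A\bar x(b)$. △

The condition involving $K$ holds whenever $\overline{\rm co}\,F(\bar x(b),b)$ has nonempty interior in a closed affine subspace of finite codimension. It is automatic in finite dimensions, so the corollary, like case (i), reduces there to the classical result. No bound on $\|A\bar x(b)\|$ is required.

With more regularity in time, the adjoint arc has a terminal value in $X^*$. This extends to nonconvex inclusions a type of regularity studied by Fattorini [10] for linear equations. The proof is a finite-difference version of the constancy of the Hamiltonian.

**Theorem 5.3 (bounded adjoint arcs).** *In the situation of Corollary 5.2, assume also that $\bar x$ is absolutely continuous near $b$ and that*

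$$F(x,t)\subset F(x,t')+\ell|t-t'|\mathbb B\qquad\text{for }x\in U\text{ and }t,t'\text{ near }b .$$

*Then $(p,q)$ can be chosen as an adjoint pair on $[a,b]$, with $p\in C([a,b];X^*)$. If moreover $\Omega$ is convex and $\Omega\cap D(A)$ is dense in $\Omega$, then*

$$-p(b)\in\lambda\partial\varphi(\bar x(b))+N(\bar x(b);\Omega). \tag{5.7}$$

**Proof.** Take the multipliers constructed in Theorem 5.1, with $\hat v\equiv-A\bar x(b)$. By (4.1),

$$\tfrac\delta2\|p_k(t)\|\le R_k(t)+\langle p_k(t),\bar v(t)-\hat v\rangle+\omega(p_k(t)).$$

Hence $\limsup_k\|p_k(t)\|\le C\|p(t)\|$ a.e. on $[\tau_0,b)$. By (4.2) and Step 2 of that proof, $\|q(t)\|\le C\|p(t)\|$ a.e. there. Gronwall's lemma then gives $\|p(t)\|\le C\|p(t')\|$ for $\tau_0\le t\le t'<b$. Therefore

$$\eta\sup_{[\tau_0,b-\eta]}\|p\|\le CI_\eta,\qquad I_\eta:=\int_{b-\eta}^b\|p\|\,dt. \tag{5.8}$$

Extend $\bar x$ beyond $b$ by the constant $\bar x(b)$, with input $\bar v=\hat v$. The function $\zeta_\eta(t):=\bar x(t+\eta)-\bar x(t)$ is an arc with bounded input, and $\zeta_\eta(b)=0$. For $\tau$ near $b$ and $\eta<b-\tau$, Lemma 3.1 and (3.2) yield

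$$0=\langle p(\tau),\zeta_\eta(\tau)\rangle+\int_\tau^b\Big(\langle q,\zeta_\eta\rangle+\langle p,\bar v(t+\eta)-\bar v(t)\rangle\Big)dt .$$

Put $V:=\int_\tau^b\|\dot{\bar x}\|\,dt$. Then $\|\zeta_\eta\|\le V$ on $[\tau,b]$, and $\int_\tau^b\|\zeta_\eta\|\,dt\le\eta V$. We estimate the integrand on two intervals.

On $[\tau,b-\eta]$, condition (5.2) and the Lipschitz continuity of $F$ in $(x,t)$ bound it by $C\|p\|(\|\zeta_\eta\|+\eta)$. By (5.8), the integral over this interval is at most $C(V+b-\tau)I_\eta$.

On $[b-\eta,b)$, conditions (4.1) and (5.2) bound it by $(CV-\delta/2)\|p\|+\omega(p)$. The function $\omega(p)$ is bounded because $p(t)|_Z$ converges.

Altogether,

$$\tfrac\delta2I_\eta\le\langle p(\tau),\zeta_\eta(\tau)\rangle+C(V+b-\tau)I_\eta+C\eta,$$

with $C$ independent of $\tau$ and $\eta$. Choose a point $\tau$ of differentiability of $\bar x$ so close to $b$ that $C(V+b-\tau)\le\delta/4$. Then $I_\eta=O(\eta)$, and (5.8) shows that $p$ is bounded.

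Let $p_b\in X^*$ be a weak limit of $p(t')$ along a sequence $t'\uparrow b$. Passing to the limit in the definition of an adjoint pair gives

$$p(t)=e^{A^*(b-t)}p_b-\int_t^be^{A^*(s-t)}q(s)\,ds .$$

Thus $p$ extends continuously to $b$, and $p_b|_Z$ is the functional in (5.3).

For the last assertion, the chain rule for a Lipschitzian function composed with the embedding $Z\to X$ gives $\partial\varphi_Z(0)\subset\partial\varphi(\bar x(b))|_Z$ [17, Section 3.2]. So there is $x^*\in\partial\varphi(\bar x(b))$ such that

$$\langle-p_b-\lambda x^*,x-\bar x(b)\rangle\le0\qquad\text{for all }x\in\Omega\cap D(A).$$

By density this holds for all $x\in\Omega$, which is (5.7). △

If $X$ is a Hilbert space and the semigroup is analytic, then $\bar x$ is automatically absolutely continuous near $b$, by maximal $L^2$-regularity [5]. For such parabolic inclusions, the remaining hypotheses of Theorem 5.3 give the classical adjoint arc and transversality condition with no SNC assumption.

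**Remark 5.4 (integral costs).** Suppose that $\int_a^bL(x,v,t)\,dt$ is added to the cost, where $L$ is bounded, measurable in $t$, and uniformly Lipschitzian in $(x,v)$ on $U\times m\mathbb B$. Pass to the spaces $X\times\mathbb R$ and $Y\times\mathbb R$, with the velocity sets

$$\{(v,L(x,v,t))\mid v\in F(x,t)\}.$$

Hypotheses (H1)–(H4) persist when $K$ is replaced by its product with a large compact interval. The vector $(0,1)$ is a steady state, so (5.1) and (5.3) force the last adjoint component to equal $-\lambda$. Thus Theorem 5.1 yields a nontrivial pair $(\lambda,p)$ for which $\bar v(t)$ maximizes $\langle B^*p(t),v\rangle-\lambda L(\bar x(t),v,t)$ over $F(\bar x(t),t)$ for a.e. $t$. In case (ii) this includes problems with a prescribed final state.

We finish with three examples. In each of them $[a,b]=[0,1]$ and $X=\ell^2\times\mathbb R$, with states $(y,\rho)$, and

$$A(y,\rho)=\big((-a_ny_n)_{n\ge1},0\big),\qquad\varphi(y,\rho)=\rho,\qquad\Omega=\{\bar y(1)\}\times\mathbb R,\qquad x_0=(0,1).$$

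The numbers $a_n$ increase to infinity, so the semigroup is compact. Condition (5.3) with $E=Z$ says that the last component of $p(1)$ is $-\lambda$.

**Example 5.5 (the adjoint arc may be unbounded).** Let $a_n=n^2$, $Y=X$, $B(u,l)=((u_n/n),l)$, and

$$F=\{(u,l)\mid\|u\|\le2,\ \tfrac12\|u\|^2\le l\le3\}.$$

Put $p^0_n(t):=e^{-n^2(1-t)}$, $\bar u_n:=p^0_n/n$ and $\bar l:=\frac12\|\bar u\|^2$. Note that $\|\bar u\|^2\le\pi^2/6$. Every feasible input satisfies

$$\int_0^1\langle\bar u,u-\bar u\rangle\,dt=\sum_n\big(y_n(1)-\bar y_n(1)\big)=0,$$

so $(\bar u,\bar l)$ is optimal.

Hypothesis (H3) holds because $B^{-1}e^{At}$ is bounded uniformly for $t$ away from zero. Hypothesis (H4) holds with $\hat v=(\bar u,2)$ and $K=\{0\}$. Conditions (5.1)–(5.3) force $q=0$ and $p=\lambda(p^0,-1)$. Hence $\lambda>0$ and $\|p(t)\|\to\infty$ as $t\uparrow1$.

The set $BF$ is compact and convex. This problem therefore satisfies every assumption of [19] except the SNC property. Theorem 5.1 applies to it, although no nontrivial multiplier has $p(1)\in X^*$.

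**Example 5.6 (slack cannot be omitted).** This example is modeled on Fattorini's singular controls [8]. Let $a_n=n!\sqrt{n+1}$, $B=I$, and $F(y,\rho)=|\rho|\mathbb B\times[-1,1]$. With $e_n$ the unit vectors of $\ell^2$, take $\bar\rho\equiv1$ and

$$\bar u(t)=(1-1/n)e_n\qquad\text{for }\frac1{(n+1)!}<1-t\le\frac1{n!}.$$

Then

$$a_n\bar y_n(1)=(1-1/n)\big(e^{-1/\sqrt{n+1}}-e^{-\sqrt{n+1}}\big)\to1 .$$

Every trajectory has $\rho\ge0$ and

$$a_n|y_n(1)|\le a_n\int_0^1e^{-a_n(1-s)}\rho(s)\,ds\to\rho(1).$$

Feasibility thus forces $\rho(1)\ge1$, and $\bar x$ is optimal. Its input is interior to $F$ for every $t<1$. So (5.2) gives $p\equiv0$, and (5.3) then gives $\lambda=0$.

Here (H3) holds, and (2.1) holds with $z=\bar x$ if $\delta$ is allowed to be a positive function of $t$. Moreover, $\bar x(1)\in D((-A)^\alpha)$ for every $\alpha\in(0,1)$. Hence the uniformity of $\delta$ in (H4) is essential, and $D(A)$ in Corollary 5.2 cannot be replaced by any of these larger domains.

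**Example 5.7 (null controllability cannot be omitted).** Let $a_n=n$, $Y=\mathbb R^2$, $B(u,l)=((2^{-n}u),l)$, and

$$F(t)=\{(u,l)\mid|u|\le1,\ |t-\tfrac12|\,u\le l\le1\}.$$

Take $\bar v=0$, so that $\bar y(1)=0$. Feasibility means $\int_0^1e^{nt}u(t)\,dt=0$ for all $n\ge1$. By the Weierstrass approximation theorem this forces $u=0$, so $\bar v$ is optimal. Hypothesis (H4) holds with $\hat v=(0,3/4)$ and $K=\{0\}$.

Conditions (5.1)–(5.3) would give $q=0$ and

$$\sum_n2^{-n}p_n(0)e^{nt}=\lambda|t-\tfrac12|\qquad\text{for }0\le t<1 .$$

The left side is a convergent power series in $e^t$, hence analytic on $(0,1)$. Therefore $\lambda=0$, all coefficients vanish, and $p\equiv0$.
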